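# Local Layerwise Normalization Can Save Exponentially Many Rounds at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

In FED-LAMB, each client normalizes its update layer by layer before the server averages. This biases the average, which is usually counted as a defect. We prove that the bias can be worth exponentially many communication rounds. Our setting has freshly sampled clients, suitable constant batch sizes, one local step per round, and averages with worst-case errors of inverse-polynomial size. We construct a client population, with pooled inputs uniform on $\{\pm1\}^d$, on which FED-LAMB trains a two-layer spline network to learn a noisy parity of $d/2-1$ bits in two rounds. At the same precision, Fed-SGD, Local AMSGrad and server-side adaptive methods need $2^d/\mathrm{poly}(d)$ rounds on every polynomial-size network that processes examples separately.

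The effect also arises under covariate shift. For generic product shifts of any fixed strength, two rounds learn any given nonconstant function of at most $c_0\log d$ bits with high probability, for a small constant $c_0$. Gradient averaging needs $d^{\Omega(\log d)}$ rounds for this class. For strong shifts the gap with gradient averaging is again exponential, if the layers are trained in turn and the first is kept on the sphere.

## 1 Introduction

Federated Learning (FL) fits one model to data held by a population of clients [McMahan et al., 2017]. The task is written as

$$\min_\theta f(\theta):=\mathbb E_i[f_i(\theta)], \tag{1}$$

where $f_i$ is the loss of client $i$. A federated method is commonly judged by how well it imitates gradient descent on $f$. From that point of view, differences between clients are a source of error.

FED-LAMB [Anonymous] combines two forms of adaptivity. Clients rescale each coordinate by a shared second moment, as in Local AMSGrad, also called Fed-AMS [Chen et al., 2020a]. They then normalize each layer, as in LAMB [You et al., 2020]. Its authors report gains over Fed-SGD and Fed-AMS on neural networks, including on heterogeneous data. Their analysis compares upper bounds on a stationarity measure. This leaves open the question behind the method: can local layerwise normalization train a network quickly when the baselines provably cannot?

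We show that it can. The norm of a minibatch gradient depends on all the labels in the batch, so dividing by it creates products of labels. When clients differ, the examples of one client are dependent, and these products can correlate with individual input bits. No such correlation need exist in the pooled distribution, which is all that (1) sees.

All our results concern fresh clients, one local step, and averages with a worst-case relative error $\tau$. The positive results use a two-layer spline network, and under label noise their last round uses one example per client. Each separation uses the same $\tau=1/\mathrm{poly}(d)$ on both sides.

- **An exponential separation from both baselines.** On a constructed population, FED-LAMB learns a noisy parity of $d/2-1$ bits in two rounds, with both layers trained together. Any protocol that averages gradients and their second moments needs $2^d/\mathrm{poly}(d)$ averages, for any loss that is a mean over examples (Theorems 1 and 4).
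- **All small juntas under weak covariate shift.** Suppose clients have generic product shifts and an even batch size $B\ge4$. With high probability, two rounds learn any given nonconstant function of at most $c_0\log d$ bits. Gradient averaging needs $d^{\Omega(\log d)}$ averages for this class (Theorems 2 and 4).
- **Dense parities under strong covariate shift.** With two examples per client, FED-LAMB acts as a power method for the relevant bits. If the layers are trained in turn and the first is kept on the sphere, it learns noisy parities of $\lfloor d/80\rfloor$ bits in $O(d^2)$ rounds. Gradient averaging needs $2^{\Omega(d)}$ averages (Theorems 3 and 4).

Three lines of work are relevant.

**Adaptive gradient methods.** Adaptivity can be placed at the server [Reddi et al., 2021] or at the clients [Chen et al., 2020a]. Nonlinear operations before averaging can prevent convergence on heterogeneous data [Chen et al., 2020b] and can destroy linear speedup [Zhang et al., 2026]. We identify a computational gain from the same operations.

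**Federated learning.** Methods such as SCAFFOLD [Karimireddy et al., 2020] are designed to remove the effect of heterogeneity. In the other direction, Collins et al. [2022] show that local steps recover a shared linear representation that distributed gradient descent misses. Their clients have different targets, and their comparison is with one algorithm on one model. Our clients share one target, and our lower bounds cover all models and server rules within a class of messages.

**Parities and juntas.** Parities on uniform inputs are hard for statistical queries [Kearns, 1998; Blum et al., 1994], and hence for noisy large-batch gradient descent [Abbe and Sandon, 2020]. Reusing examples can help gradient methods [Dandi et al., 2024], but queries on a few independent examples do not remove this barrier; see Feldman and Ghazi [2017].

Correlated or biased inputs do remove it for purpose-built algorithms [Bshouty et al., 2005; Kalai et al., 2009]. Closest to our work, Cornacchia et al. [2025] train networks on juntas when the training distribution itself is randomly biased. Cornacchia et al. [2026] do so from random walks, using a loss that compares consecutive examples. Here the pooled inputs are exactly uniform, the loss is the ordinary square loss, and the optimizer extracts the signal. Our proofs borrow the scheme of finding features in one large step and then fitting the top layer [Daniely and Malach, 2020; Barak et al., 2022].

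## 2 Layerwise Normalization on Heterogeneous Clients

**Notations:** Inputs lie in $\{\pm1\}^d$. For $S\subseteq[\![d]\!]$ we write $\chi_S(x)=\prod_{j\in S}x_j$, and $\mathbf 1_S$ for the indicator vector. Fourier coefficients are $\hat F(U)=\mathbb E[F(x)\chi_U(x)]$ for uniform $x$. The product $\odot$, and squares, roots and quotients of vectors, act entrywise. The batch size $B$ and the noise rate $\eta\in[0,1/2)$ are fixed. Constants may depend on them and on the cube $Q$ of H4, and $d$ is always sufficiently large.

### 2.1 Clients, Network and Local Updates

A random client holds inputs $x_1,\dots,x_B$. Each is marginally uniform, and their joint law does not depend on the target $F:\{\pm1\}^d\to\{\pm1\}$. The labels are $y_b=\varepsilon_bF(x_b)$, where the $\varepsilon_b$ are independent signs equal to $-1$ with probability $\eta$. The client's loss is $\frac1{2B}\sum_b(N_\theta(x_b)-y_b)^2$. The *error* of the network is $\mathbb P_x(F(x)N_\theta(x)\le0)$ for uniform $x$.

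Our positive results use a linear unit followed by a learned activation, in the spirit of Bietti et al. [2022]:

$$N_\theta(x)=\sum_{h=-d^2}^{d^2}a_h\psi_h(s(x)),\qquad s(x)=\langle w,\kappa\odot x\rangle,\qquad \psi_h(s)=(1-|s-h|)_+ . \tag{2}$$

The layers are $\theta=(w,a)$, and $\kappa$ is a fixed vector of input gains. Each $\psi_h$ is a combination of three ReLUs. Any choice of derivative is allowed at kinks.

---
**Algorithm 1** FED-LAMB with fresh clients and one local step

1. **Input:** $\theta_0$, learning rates $\alpha_r$, and $\epsilon>0$. Set $\hat v=\epsilon\mathbf 1$.
2. **for** $r=1,2,\dots$ **do**
3. &emsp;Each sampled client computes its gradient $g$ at $\theta_{r-1}$ and sets $p=g/(\sqrt{\hat v}+\epsilon)$.
4. &emsp;For each layer $\ell$ it sends $u^\ell=p^\ell/\|p^\ell\|$ (zero if $p^\ell=0$) and $(g^\ell)^2$.
5. &emsp;The server receives their averages $\bar u$ and $\bar v$.
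6. &emsp;It sets $\theta_r=\theta_{r-1}-\alpha_r\bar u$ and $\hat v\leftarrow\max(\hat v,\bar v)$.
---

This is the method of [Anonymous] with $T=1$, $\lambda=0$ and $\phi\equiv1$. Fresh clients start with zero moment buffers, so their bias-corrected moments are $g$ and $g^2$ for all $\beta_1,\beta_2$. When $\eta>0$, clients use only their first example in the last round. When $\eta=0$, they always use the whole batch.

### 2.2 Averaging at Finite Precision

A *message* is a vector-valued function $\Psi$ of a labeled batch. A *protocol* chooses messages adaptively, possibly at random, receives their averages, and outputs a classifier. Its computation is unrestricted.

A message has *order $q$* if it is a sum of functions that each depend on at most $q$ examples. Take any network that processes examples separately and any loss that is a mean over examples. Its gradient $g$ has order one, and $g^2$ and $gg^\top$ have order two. With one local step, Fed-SGD and all server-side adaptive methods therefore have order one, and Fed-AMS has order two. These methods use at most two averages per layer and round.

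## 3 On the Round Complexity of FED-LAMB

### 3.1 Finite Time Guarantees and Lower Bounds

The first assumption is common to the upper and lower bounds.

**H1.** *(Precision) For each message $\Psi$, the server receives an arbitrary vector within Euclidean distance $\tau\sup\|\Psi\|$ of $\mathbb E\Psi$. The supremum is over all labeled batches.*

The empirical mean of $\lceil16d/\tau^2\rceil$ clients meets H1 except with probability $2e^{-2d}$ [Pinelis, 1994]. We consider two kinds of population. The first is modeled on the noisy linearity test of Håstad [2001].

**H2.** *(Linked batches) The inputs $x_1,\dots,x_{B-1}$ are independent and uniform, and $x_B=\xi\odot x_1\odot\cdots\odot x_{B-1}$. The independent sign vector $\xi$ has a single entry $-1$, at a uniform position.*

**H3.** *(Covariate shift) Each client draws $\mu\in[-1,1]^d$ with independent mean-zero coordinates. Given $\mu$, all its input bits are independent, with $\mathbb E[x_{bj}\mid\mu]=\mu_j$.*

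**H4.** *(Generic shift) Let $m_{j,q}=\mathbb E\mu_j^q$. The vectors $(m_{j,2},\dots,m_{j,B})$ are drawn once, independently and uniformly, from a fixed cube $Q$ of positive side. Each point of $Q$ is the moment vector of a mean-zero law on $[-\frac12,\frac12]$, and the second moment is bounded away from zero on $Q$.*

Under H2, any $B-1$ inputs of a batch are independent. Cubes as in H4 exist with laws supported on an arbitrarily short interval around zero, because the uniform law on an interval is interior to its moment space.

The first two theorems use Algorithm 1 as stated, with

$$w_0=0,\qquad a_h=d^{-14}h,\qquad \alpha_1\le d^B,\qquad\alpha_2=d^{-8},\qquad \tau\le\min(\epsilon,d^{-B-12}). \tag{3}$$

**Theorem 1.** *Assume H1, H2 and (3), with $B\ge3$ odd and $d$ divisible by 4. Let $\kappa=\mathbf 1$ and $\alpha_1=d^{(B+3)/2}$. For every $F=\chi_S$ with $|S|=d/2-1$, the error after two rounds is at most $1/d$.*

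**Theorem 2.** *Assume H1, H3, H4 and (3), with $B\ge4$ even. Draw the $\kappa_j^2$ independently and uniformly from $[1,2]$, and let $\alpha_1=d^{4/5}$. There is a constant $c_0>0$ such that the following holds for every nonconstant $F$ depending on at most $c_0\log d$ bits. With probability at least $1-d^{-1/10}$ over the moments and gains, the error after two rounds is at most $1/d$.*

The next theorem needs no genericity. It adds two conventions that are common in the analysis of feature learning: the first layer stays on the sphere [Ben Arous et al., 2021], and the layers are trained in turn. A layer that is not being trained sends no messages.

**Theorem 3.** *Assume H1 and H3, with $B=2$ and $\mathbb E\mu_j^2=\rho\in(0,1)$ for all $j$. Let $F=\chi_S$ with $2\le k=|S|<d$, and set*

$$\gamma=\tfrac14(1-2\eta)^2\rho^{k-1}(1-\rho^2),\qquad c=\gamma^2d^{-5}.$$

*Suppose that $(1-\rho)d\ge4\log(1/c)$, $\tau\le c^2$ and $\epsilon\le c^3$. Take $\kappa=3\sqrt d\,\mathbf 1$, $w_0=\mathbf 1/\sqrt d$ and $a_h=ch/(3\sqrt d)$.*

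*Train $w$ for one round with rate $0$ and for $\lceil8\gamma^{-1}\log d\rceil$ rounds with rate $\alpha$, rescaling it to unit norm after each round. Then train $a$ for one round with rate $1$. There is $\alpha_*=\alpha_*(d,k,\rho,\eta)$ such that every $\alpha\in[\alpha_*,2\alpha_*]$ gives error at most $1/d$.*

The lower bounds adapt the classical statistical query argument to batches.

**Theorem 4.** *Let $F=\chi_S$ for a uniformly random set $S$ of size $k\ge1$. Consider a protocol that uses $R$ averages, in either of the following cases.*

*(a) Any $q$ inputs of a batch are independent, and all messages have order $q$. Set $\Pi=2^B/\binom dk$.*

*(b) H3 holds with $\mathbb E\mu_j^2\le\rho$ for all $j$, and messages are arbitrary. Set $\Pi=2^B\big(\rho^2+(1-\rho^2)k/d\big)^k$.*

*There are answers satisfying H1 under which the protocol reaches error at most $1/4$ with probability at most $R\Pi/\tau^2+4/\binom dk$.*

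**Corollary 1.** *Under the hypotheses of the indicated theorems, the following separations hold for $k$-bit parities. The last column counts the averages needed, in the worst case under H1, to reach error $1/4$ with probability $1/2$.*

| Setting | $k$ | $\tau$ | FED-LAMB rounds | Lower bound |
|---|---|---|---|---|
| Theorem 1 | $d/2-1$ | $d^{-B-12}$ | $2$ | $2^d/\mathrm{poly}(d)$ for order $B-1$ |
| Theorem 2 | $\lfloor c_0\log d\rfloor$ | $d^{-B-12}$ | $2$ | $d^{\Omega(\log d)}$ for order $1$ |
| Theorem 3, $\rho=1-\frac{40\log d}{d}$ | $\lfloor d/80\rfloor$ | $d^{-18}$ | $O(d^2)$ | $2^{\Omega(d)}$ for order $1$ |

### 3.2 Intermediary Lemmas

The first lemma reduces learning to finding a good first layer. Put $\delta=d^{-4}$. We say that the first layer *separates* $F$ through a function $s_0$, with $|s_0|\le d^2/2$, if

- $|s_0(x)-s_0(x')|\ge6$ whenever $F(x)\ne F(x')$, and
- the set $\mathcal G=\{x:|s(x)-s_0(x)|\le1\}$ has uniform measure at least $1-\delta/B$.

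**Lemma 1.** *Assume H1 with $\tau\le\delta$. Suppose the first layer separates $F$ through $s_0$ at the start of the last round.*

*(a) Suppose that $|N_\theta|\le1/2$ on $\mathcal G$, and that $\hat v$ is constant on the knots $h$ within distance 2 of the range of $s_0$. Then the top-layer average satisfies $-F(x)\langle\bar u,\psi(s(x))\rangle\ge4\delta$ outside a set of measure $O(d^{-2})$.*

*(b) In a two-round run with (3) and all $\kappa_j^2\le2$, if $|s_0|\ge4$ everywhere, then the final error is at most $1/d$.*

The second is an elementary small-ball bound, of the kind used in smoothed analysis [Kalai et al., 2009].

**Lemma 2.** *Let $P$ be a polynomial that is affine in each of $n$ independent variables. Suppose each variable is uniform on a subinterval of $[-2,2]$ of length at least $\varrho$, where $0<\varrho\le1$. If some coefficient of $P$ has magnitude at least $\sigma>0$, then $\mathbb E|P|^{-1/2}\le(32/\varrho)^{n/2}\sigma^{-1/2}$.*

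The third identifies the power method behind Theorem 3.

**Lemma 3.** *In every round of Theorem 3 that uses the rate $\alpha$, we have $\|\bar u-cJw\|=O(c^2d^2)$. The matrix $J$ is diagonal, with entry $J_1$ on $S$ and $J_0$ off $S$. These entries depend only on $(d,k,\rho,\eta)$ and satisfy*

$$0\le J_1\le(1-\gamma)J_0,\qquad J_0\ge\gamma/\sqrt d .$$

### 3.3 Comparison with Fed-SGD and Fed-AMS

**Layerwise against dimensionwise adaptivity:** Take $B=3$ in the first row of Corollary 1. Removing the normalization from line 4 of Algorithm 1 leaves a protocol of order two, and the number of rounds rises from two to $2^d/\mathrm{poly}(d)$. No learning rates or shared full-matrix preconditioner can repair this. For larger odd $B$, the bound covers every message that is a polynomial of degree below $B$ in the local gradient. The other two rows make no claim about Fed-AMS.

**Stationarity bounds:** The rates in [Anonymous] and Chen et al. [2020a] control $\nabla f$. The starting point of Theorem 1 is already stationary for $f$, so such rates cannot detect the advantage.

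**Homogeneous and heterogeneous data:** With independent inputs, Theorem 4(a) applies with $q=B$ and covers FED-LAMB too. Heterogeneity is therefore necessary. Moreover, consider the setting of Theorem 3 with $\rho\ge1/2$ and $k\le d/2$. Theorem 4(b) forces $R/\tau^2=\Omega(e^{k(1-\rho)/2})$ for every protocol, while $1/\gamma=O(de^{2k(1-\rho)})$. In that range, FED-LAMB has polynomial cost whenever any protocol with two examples per client does.

**Scope:** The lower bounds need errors in the averages. They also hold for exact population means with Gaussian noise (Appendix A.5). They do not cover a server that studies the exact sampling fluctuations of a cohort. Part (a) does not cover local steps that combine more than $q$ examples nonlinearly. The population in H2 is built for the separation, and our polynomial cohort sizes are large and not optimized.

## 4 Conclusion

Normalizing before averaging changes which statistics of the data reach the server. On the heterogeneous populations studied here, those statistics reveal features that are exponentially or superpolynomially hard to find from gradients of the federated objective at finite precision. Removing the bias of a locally adaptive method can therefore remove its ability to learn. Whether the same mechanism contributes to the reported gains on image data remains open.

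## References

E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

Anonymous. Layerwise and dimensionwise local adaptive method. Manuscript.

B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. *NeurIPS*, 2022.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

A. Bietti, J. Bruna, C. Sanford, and M. J. Song. Learning single-index models with shallow neural networks. *NeurIPS*, 2022.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

N. Bshouty, E. Mossel, R. O'Donnell, and R. Servedio. Learning DNF from random walks. *JCSS*, 2005.

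X. Chen, X. Li, and P. Li. Toward communication efficient adaptive gradient method. *FODS*, 2020a.

X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020b.

L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai. FedAvg with fine tuning: Local updates lead to representation learning. *NeurIPS*, 2022.

E. Cornacchia, D. Mikulincer, and E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443, 2025.

E. Cornacchia, D. Mikulincer, and E. Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237, 2026.

Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, and F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. *ICML*, 2024.

A. Daniely and E. Malach. Learning parities with neural networks. *NeurIPS*, 2020.

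V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.

J. Håstad. Some optimal inapproximability results. *JACM*, 2001.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.

S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

S. Reddi et al. Adaptive federated optimization. *ICLR*, 2021.

Y. You et al. Large batch optimization for deep learning: Training BERT in 76 minutes. *ICLR*, 2020.

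H. Zhang, B. Kong, J. Geng, and Z. Huang. SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980, 2026.

## A Theoretical Analysis

Throughout, $G=\sum_by_bx_b$. In the first round of a run with (3), the output is zero, the activation is linear with positive slope, and $\hat v$ is constant. Hence

$$w_1=\alpha_1\Big(\mathbb E\frac{\kappa\odot G}{\|\kappa\odot G\|}+e\Big),\qquad\|e\|\le\tau, \tag{4}$$

with the convention $0/0=0$.

### A.1 Intermediary Lemmas

**Proof of Lemma 1.** (a) If a knot $h$ is within distance 2 of $s_0(x)$, set $F_h=F(x)$. Separation makes this well defined. If $x\in\mathcal G$ and $\psi_h(s(x))>0$, then $F_h=F(x)$. Let $p_h=\mathbb E[\psi_h(s(x))\mathbf 1\{x\in\mathcal G\}]$.

With probability at least $1-\delta$, all inputs of a client lie in $\mathcal G$. For such a client $\hat v$ cancels, and the top-layer message is $u=g/\|g\|$.

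If $\eta=0$, each residual has sign $-y_b$ and magnitude in $[\frac12,\frac32]$. Thus $\|g\|\le\frac32$ and $-F_hu_h\ge\frac1{3B}\sum_b\psi_h(s(x_b))$. If $\eta>0$, the client uses one example, and $-u=y\psi/\|\psi\|$ with $\|\psi\|\le1$. Accounting for the other clients and for H1, in both cases

$$-F_h\bar u_h\ge\tfrac13(1-2\eta)p_h-3\delta .$$

For $x\in\mathcal G$, the weights $\psi_h(s(x))$ sum to one, and one of them is at least $\frac12$. If that knot has $p_h\ge42\delta/(1-2\eta)$, the margin at $x$ is at least $7\delta-3\delta$. The inputs of $\mathcal G$ that put weight at least $\frac12$ on $h$ have measure at most $2p_h$. The remaining inputs therefore have measure at most $(2d^2+1)\,84\delta/(1-2\eta)+\delta=O(d^{-2})$.

(b) In the first round $s\equiv0$, so the top-layer gradient is supported on the knot $0$ and has norm at most one. After that round, each $h\ne0$ has $\hat v_h=\epsilon$, since $\tau\le\epsilon$. It also has

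$$|a_h|\le d^{-12}+\alpha_1\tau\le2\alpha_2\delta .$$

As $|s_0|\ge4$, part (a) applies.

The second round changes $s(x)$ by at most $2\alpha_2\sqrt{2d}$, so inputs in $\mathcal G$ still avoid the knot $0$. The map $\psi$ is $\sqrt2$-Lipschitz and $\|\bar u\|\le2$. Hence $\langle\bar u,\psi(s(x))\rangle$ changes by at most $8\alpha_2\sqrt d\le\delta$. Outside a set of measure $O(d^{-2})$, we get $F(x)N_{\theta_2}(x)\ge3\alpha_2\delta-2\alpha_2\delta>0$. ∎

**Proof of Lemma 2.** Write $P=P_0+P_1t$, where $t$ is the last variable. Direct integration gives $\mathbb E_t|P|^{-1/2}\le(8/(\varrho|P_1|))^{1/2}$. If $|P_0|\ge4|P_1|$, we instead use $|P|\ge|P_0|/2$. In either case,

$$\mathbb E_t|P|^{-1/2}\le(32/\varrho)^{1/2}\max(|P_0|,|P_1|)^{-1/2}.$$

One of $P_0,P_1$ carries the large coefficient. Apply induction to it. ∎

**Proof of Lemma 3.** Put $\nu=(1-2\eta)^2$, $\xi=x_1\odot x_2$ and $\zeta=y_1y_2=\varepsilon_1\varepsilon_2\chi_S(\xi)$. The coordinates of $\xi$ are independent with mean $\rho$, and $x_1$ is independent of $(\xi,\varepsilon_1,\varepsilon_2)$. The vectors

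$$G=y_1x_1\odot(\mathbf 1+\zeta\xi),\qquad G'=y_1x_1-y_2x_2=y_1x_1\odot(\mathbf 1-\zeta\xi)$$

have entries $\pm2$ on complementary supports. Let $A=\{j:\xi_j=\zeta\}$ be the support of $G$.

*The second moment.* Since $N_\theta(x)=c\langle w,x\rangle$ and $x_1x_1^\top+x_2x_2^\top=\frac12(GG^\top+G'G'^\top)$,

$$\tfrac2c\,g=-\big(1-\tfrac c2\langle G,w\rangle\big)G+\tfrac c2\langle G',w\rangle G' . \tag{5}$$

Thus $\mathbb Eg_j^2=c^2(v_j+O(c\sqrt d))$, where $v_j=(1+\nu\rho^{k-1})/2$ on $S$ and $v_j=(1+\nu\rho^{k+1})/2$ off $S$. From the second round on, $\hat v_j$ satisfies the same estimate. So

$$c/(\sqrt{\hat v_j}+\epsilon)=\lambda_j(1+O(c\sqrt d)),\qquad\lambda_j:=v_j^{-1/2}\in[1,\sqrt2].$$

Let $\tilde\Lambda$ be the diagonal matrix of the left-hand sides, and let $\Lambda=\mathrm{diag}(\lambda_j)$.

*Linearization.* The event $G=0$ requires $\xi=\pm\mathbf 1$, so it has probability at most $2e^{-(1-\rho)d/2}\le2c^2$. Otherwise, the two terms of (5) remain orthogonal after multiplication by $\tilde\Lambda$. The ratio of the second norm to the first is $O(cd)$. Therefore

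$$u=-\frac{\tilde\Lambda G}{\|\tilde\Lambda G\|}+\frac c2\,\frac{\Lambda G'\langle G',w\rangle}{\|\Lambda G\|}+O(c^2d^2).$$

Condition on $(\xi,\varepsilon_1,\varepsilon_2)$, which fixes both denominators. The first term has mean zero, because $\mathbb E[\chi_S(x_1)x_1]=0$ for $k\ge2$. The matrix $G'G'^\top$ has diagonal mean. With H1, this gives $\bar u=cJw+O(c^2d^2)$, where $J$ is diagonal and

$$J_{jj}=\lambda_j\,\mathbb E[\mathbf 1\{j\notin A\}\Phi(A)],\qquad\Phi(A)=\Big(\sum_{i\in A}\lambda_i^2\Big)^{-1/2},\quad\Phi(\emptyset)=0 .$$

By symmetry, the entries take one value $J_1$ on $S$ and one value $J_0$ off $S$.

*The gap.* Fix $j\in S$ and $l\notin S$. Since $v_j-v_l=2\gamma$ and $v_j\le1$, we have $\lambda_j/\lambda_l\le1-\gamma$. It suffices to show that

$$D:=\frac{J_0}{\lambda_l}-\frac{J_1}{\lambda_j}=\mathbb E\big[(\mathbf 1\{j\in A\}-\mathbf 1\{l\in A\})\Phi(A)\big]\ge0 .$$

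Let $\Phi_\pm=(\lambda_j^2+\sum_{i\ne j,l:\ \xi_i=\pm1}\lambda_i^2)^{-1/2}$. Replacing $\lambda_l$ by the smaller $\lambda_j$ affects only the negative terms and increases their magnitude. Also $\mathbb E[\zeta\mid\xi]=\nu\chi_S(\xi)$. Hence

$$D\ge\tfrac12\mathbb E[\zeta(\xi_j-\xi_l)\Phi_\zeta]=\tfrac14\nu(1-\rho^2)\,\mathbb E[\chi_{S\setminus\{j\}}(\xi)(\Phi_-+\Phi_+)].$$

Use $z^{-1/2}=\pi^{-1/2}\int_0^\infty e^{-tz}t^{-1/2}dt$, and put $e_i=e^{-t\lambda_i^2}$ and $\rho_\pm=(1\pm\rho)/2$. For fixed $t$, the last expectation contributes $e_j$ times

$$\prod_{i\in S\setminus\{j\}}(\rho_+-\rho_-e_i)\prod_{i\notin S\cup\{l\}}(\rho_++\rho_-e_i)\;+\prod_{i\in S\setminus\{j\}}(\rho_+e_i-\rho_-)\prod_{i\notin S\cup\{l\}}(\rho_+e_i+\rho_-).$$

Since $0\le e_i\le1$ and $\rho_+\ge\rho_-$, each factor in the first term is at least the absolute value of its counterpart in the second. So $D\ge0$.

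Finally, $\lambda_l$ is the largest entry of $\Lambda$, and $\mathbb P(j\in A,\,l\notin A)=\frac14(1-\rho^2)+\gamma$. Thus $J_0\ge\gamma/\sqrt d$. ∎

### A.2 Proof of Theorem 1

Here $k=|S|=d/2-1$ is odd. Let $\bar\varepsilon=\prod_b\varepsilon_b$ and $\zeta=\prod_by_b=\bar\varepsilon\chi_S(\xi)$. Form the $B\times d$ sign matrix with rows $z_b=\zeta\,\xi\odot y_bx_b$, and let $W=\sum_bz_b$. Then $G=\zeta\,\xi\odot W$.

*The law of the matrix.* Condition on $\xi$ and $\varepsilon=(\varepsilon_b)_b$. Since $k$ is odd, $y_bx_b$ is uniform on $\{\chi_S=\varepsilon_b\}$. Hence $z_1,\dots,z_{B-1}$ are independent, and $z_b$ is uniform on $\{\chi_S=\bar\varepsilon\varepsilon_b\}$. Since $B$ is odd, $z_1\odot\cdots\odot z_B=\mathbf 1$, which determines the last row. Two facts follow.

1. Given $\varepsilon$, the matrix is independent of $\xi$.
2. Given $\varepsilon$, deleting any one column in $S$ leaves independent columns, each uniform on the sign vectors with product one.

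By the first fact,

$$\mathbb E\frac{G_j}{\|G\|}=\mathbb E[\chi_S(\xi)\xi_j]\;\mathbb E\frac{\bar\varepsilon W_j}{\|W\|}. \tag{6}$$

The first factor is $1-2|S\triangle\{j\}|/d$. It equals $0$ for $j\notin S$ and $4/d$ for $j\in S$.

*The second factor.* Fix $j\in S$, and choose $K\subseteq S$ of size $B$ containing $j$. Every $W_i$ is odd, so $Z=\sum_{i\notin K}W_i^2$ lies in $[d-B,B^2d]$. Taylor's formula gives

$$\frac{W_j}{\|W\|}=\sum_{q=0}^{(B-1)/2}\binom{-1/2}{q}W_j\Big(\sum_{i\in K}W_i^2\Big)^qZ^{-q-1/2}+O(d^{-B/2-1}).$$

Each monomial involves at most $(B+1)/2\le B-1$ columns of $K$. By the second fact, its conditional mean can be computed as if all columns were independent.

A column $(t_1,\dots,t_B)$ has density $1+t_1\cdots t_B$ relative to independent signs. Thus $\mathbb EW_j^m=0$ for odd $m<B$, and $\mathbb EW_j^B=B!$. Only the monomial $W_j^B$ survives, and

$$\mathbb E\frac{\bar\varepsilon W_j}{\|W\|}=(1-2\eta)^B\binom{-1/2}{(B-1)/2}B!\;\mathbb EZ^{-B/2}+O(d^{-B/2-1}).$$

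*Conclusion.* By (6) and symmetry, $\mathbb E[G/\|G\|]=\beta\mathbf 1_S$ with $|\beta|=\Theta(d^{-B/2-1})$. Put $s_0(x)=\alpha_1\beta\sum_{j\in S}x_j$, and note that $\alpha_1|\beta|=\Theta(\sqrt d)$. The sum is an odd integer that determines $\chi_S(x)$. By (4), $|s-s_0|\le\alpha_1\tau\sqrt d\le1$. So the first layer separates $F$, with $4\le|s_0|=O(d^{3/2})$. Lemma 1(b) completes the proof. ∎

### A.3 Proof of Theorem 2

Let $S$ be the set of bits on which $F$ depends, and let $k=|S|$. Put $Z=\|\kappa\odot G\|^2$, $b_j=\mathbb E[G_jZ^{-1/2}]$ and $Y=\sum_by_b$.

*Step 1: the first step concentrates on $S$.* Condition on the labels and on the input bits in $S$. The $G_l$ with $l\notin S$ are then independent, centered and bounded by $B$. Their second moments are $B(1-m_{l,2})+m_{l,2}Y^2$. Define

$$V_0=B\sum_{l\notin S}\kappa_l^2(1-m_{l,2}),\qquad V_1=\sum_{l\notin S}\kappa_l^2m_{l,2},\qquad\omega=(V_0+V_1Y^2)^{-1/2}.$$

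Both $V_0$ and $V_1$ are $\Theta(d)$, and $V_0\ge3(d-k)$. A variance bound gives $\mathbb E|Z-\omega^{-2}|=O(\sqrt d)$. Hoeffding's inequality gives $\mathbb P(Z<2d)\le e^{-\Omega(d)}$. Also $|G_j|Z^{-1/2}\le1$ always. Therefore

$$b_j=\beta_j+O(1/d)\quad\text{for } j\in S,\qquad\beta_j:=\mathbb E[G_j\omega]. \tag{7}$$

For $l\notin S$, conditional independence gives $\mathbb E[G_l\max(Z-\kappa_l^2G_l^2,d)^{-1/2}]=0$. On $\{Z\ge2d\}$, this weight differs from $Z^{-1/2}$ by $O(d^{-3/2})$. Hence

$$b_l=O(d^{-3/2})\quad\text{for } l\notin S. \tag{8}$$

*Step 2: every relevant bit receives a signal.* Fix the moments and gains outside $S$. Let $X$ be $\sqrt{V_1/V_0}$ times a product of two independent standard normal variables. Its characteristic function gives

$$\omega=V_0^{-1/2}\,\mathbb E_Xe^{\mathrm iXY}=V_0^{-1/2}\,\mathbb E_X\prod_{b=1}^B(\cos X+\mathrm iy_b\sin X).$$

This is an even polynomial in the labels. Its coefficient on $y_1\cdots y_B$ has magnitude $V_0^{-1/2}\mathbb E\sin^BX$. This is $\Omega(d^{-1/2})$, since $B$ is even and $V_1/V_0$ stays in a compact subset of $(0,\infty)$.

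By exchangeability, $\beta_j=B\,\mathbb E[x_{1j}y_1\omega]$. Expand $y_1\omega$ in the monomials $y_I=\prod_{b\in I}y_b$, all of which have $|I|$ odd. Expanding $F$ in turn gives

$$\mathbb E[x_{1j}y_I]=(1-2\eta)^{|I|}\sum_{(U_b)_{b\in I}}\ \prod_{b\in I}\hat F(U_b)\prod_{i\in S}m_{i,q_i}.$$

Here $q_i$ counts the examples $b$ for which $x_{bi}$ occurs to an odd power in $x_{1j}\prod_{b\in I}\chi_{U_b}(x_b)$, and $m_{i,0}=1$, $m_{i,1}=0$. So $\beta_j$ is affine in each moment variable.

Choose $U\ni j$ with $\hat F(U)\ne0$. Then $|\hat F(U)|\ge2^{-k}$, because $F$ is a Boolean function of $k$ bits. Consider the monomial

$$m_{j,B}\prod_{i\in U\setminus\{j\}}m_{i,B-1}.$$

The condition $q_j=B$ forces $I\supseteq\{2,\dots,B\}$. Since $|I|$ is odd, equality holds. The values of the $q_i$ then force $U_b=U$ for every $b\in I$. Exactly one term therefore contributes, and the coefficient of this monomial in $\beta_j$ has magnitude $\Omega(2^{-Bk}d^{-1/2})$.

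*Step 3: the first layer separates all patterns.* For nonzero $t\in\{0,\pm1\}^S$, let $P_t=\sum_{j\in S}t_j\kappa_j^2\beta_j$. It is affine in each of $Bk$ independent variables, namely the moments and squared gains in $S$. Different summands contain different gains, so the coefficient from Step 2 cannot cancel.

Lemma 2, Markov's inequality and a union bound give, for a constant $C$,

$$\mathbb P\big(\min_{t\ne0}|P_t|\le d^{-3/4}\big)\le C^kd^{-3/8}d^{1/4}.$$

This is at most $d^{-1/10}$ when $c_0$ is small enough.

Outside this event, put $s_0(x)=\alpha_1\sum_{j\in S}\kappa_j^2\beta_jx_j$. Then $d^{1/20}\le|s_0|=O(kd^{3/10})$, and distinct patterns on $S$ give values at least $2d^{1/20}$ apart. By (4), (7) and (8), the coefficient vector of the linear form $s-s_0$ has norm $O(\alpha_1\sqrt k/d)=O(d^{-1/6})$. Hoeffding's inequality gives

$$\mathbb P_x(|s-s_0|>1)\le2e^{-\Omega(d^{1/3})}\le\delta/B .$$

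Lemma 1(b) completes the proof. ∎

### A.4 Proof of Theorem 3

Take $\alpha_*=1/(4cJ_0)$, so that $\alpha cJ_0\in[\frac14,\frac12]$. Let $M=(\mathrm{Id}-\alpha cJ)/(1-\alpha cJ_1)$. By Lemma 3, $M$ is diagonal, with entries $1$ on $S$ and entries in $[0,1-\gamma/4]$ off $S$. Each round with rate $\alpha$ replaces $w$ by the normalization of $Mw+e$, where

$$\|e\|=O(\alpha c^2d^2)=O(\gamma d^{-5/2}).$$

Define $z_0=w_0$ and $z_{r+1}=Mz_r+\|z_r\|e_r$, where $e_r$ is the error in the corresponding round. The iterates are then $z_r/\|z_r\|$. Over $R=\lceil8\gamma^{-1}\log d\rceil$ rounds, $\sum_r\|e_r\|=O(d^{-5/2}\log d)$. Thus $\|z_r\|\le2$ throughout, and

$$\|z_R-\mathbf 1_S/\sqrt d\|\le(1-\gamma/4)^R+2\sum_r\|e_r\|=O(d^{-2}).$$

Normalizing gives $\|w-\mathbf 1_S/\sqrt k\|=O(d^{-3/2})$.

The first layer therefore separates $F$ through $s_0(x)=3\sqrt{d/k}\sum_{j\in S}x_j$, and $\mathcal G$ is the whole cube. The top layer still has $\hat v=\epsilon\mathbf 1$, and $|N_\theta|\le c\sqrt d\le\delta$. By Lemma 1(a), the last round gives margin at least $3\delta$ outside a set of measure $O(d^{-2})$. ∎

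### A.5 Proof of Theorem 4 and Corollary 1

Scale each message so that $\sup\|\Psi\|=1$. Write $\mathbb E_S$ for the mean under the target $\chi_S$. Write $\mathbb E_0$ for the mean when the labels are independent fair signs. We claim that

$$\binom dk^{-1}\sum_{|S|=k}\|\mathbb E_S\Psi-\mathbb E_0\Psi\|^2\le\Pi. \tag{9}$$

In case (a), neither mean changes if all inputs are made independent, so we assume that they are.

Expand $\Psi=\sum_{I\subseteq[\![B]\!]}y_I\Psi_I(x_1,\dots,x_B)$. Parseval's identity gives $\sum_I\|\Psi_I\|^2\le1$ pointwise. With $x_I=\bigodot_{b\in I}x_b$,

$$\mathbb E_S\Psi-\mathbb E_0\Psi=\sum_{I\ne\emptyset}(1-2\eta)^{|I|}\,\mathbb E[\chi_S(x_I)\Psi_I].$$

Let $\Gamma_I$ be the Gram matrix of the functions $\chi_S(x_I)$ with $|S|=k$. Coordinate by coordinate,

$$\sum_S\|\mathbb E[\chi_S(x_I)\Psi_I]\|^2\le\|\Gamma_I\|_{\rm op}\,\mathbb E\|\Psi_I\|^2 .$$

In case (a), $\Gamma_I$ is the identity. In case (b), its entries have magnitude at most $\rho^{|S\triangle S'|}$, since $|\mathbb E\mu_j^{|I|}|\le\rho$. For uniform $S'$, its absolute row sums are then at most

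$$\binom dk\,\mathbb E\rho^{2(k-|S\cap S'|)}\le\binom dk\big(\rho^2+(1-\rho^2)k/d\big)^k .$$

The last step uses Hoeffding [1963, Theorem 4]: the mean of a convex function of a sample sum is no larger without replacement than with replacement. Cauchy–Schwarz over $I$ now proves (9).

Answer each message with $\mathbb E_0\Psi$ when H1 allows it, and exactly otherwise. Fix the protocol's coins, and run it with the answers $\mathbb E_0\Psi$. This produces $R$ messages and a classifier, none of which depends on $S$. By (9) and Markov's inequality, the true run coincides with this one for all but a fraction $R\Pi/\tau^2$ of the sets $S$. By Parseval's identity, a fixed classifier has correlation at least $\frac12$ with at most four parities. This proves Theorem 4. ∎

**Gaussian errors.** Suppose instead that the server receives each scaled mean plus independent $\mathcal N(0,\sigma^2\mathrm{Id})$ noise. By (9) and the chain rule, the relative entropy of the null transcript with respect to the true one averages at most $R\Pi/(2\sigma^2)$ over $S$. Pinsker's inequality bounds the success probability by $\sqrt{R\Pi}/(2\sigma)+4/\binom dk$. The messages of Algorithm 1 on the network (2) have dimension $O(d^2)$, so for $\sigma=\tau/d^2$ each satisfies H1 except with probability $e^{-\Omega(d^2)}$.

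**Proof of Corollary 1.** Apply Theorem 4(a) with $q=B-1$ in the first row and $q=1$ in the others. It gives $R=\Omega(\tau^2\binom dk)$, which yields the three lower bounds.

The first two upper bounds are Theorems 1 and 2. For the third, $\rho^{k-1}\ge e^{-2k(1-\rho)}\ge1/d$, so $\gamma=\Omega(d^{-2}\log d)$ and $c\ge d^{-9}$. Hence $\tau=d^{-18}\le c^2$ and $4\log(1/c)\le36\log d\le(1-\rho)d$. Theorem 3 applies and uses $O(\gamma^{-1}\log d)=O(d^2)$ rounds. ∎
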